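\documentclass{acm_proc_article-sp}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Tight Bound for Rate-Adaptive Links with Fixed-Size Packets under Time-Varying Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firouzbakht, Noubir and Salehi found the value $C_0$ and the jamming threshold $J_{TH}$ of a game between a rate-adaptive transmitter and a jammer whose power is constant during each packet. We determine how far the jammer can improve on $C_0$ by varying its power within a packet. The link is Gaussian, the transmit power is fixed, and each packet has one hidden rate chosen from a continuum. A packet is decoded if its accumulated mutual information reaches its payload.

For packets of fixed payload we find the exact value $C$, in terms of an integral equation. Whenever the jammer's average power is positive and below $J_{TH}$, we prove
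$$\frac{8}{\pi^2}\,C_0\;\le\; C\;<\;C_0 .$$
An explicit attack shows that $8/\pi^2$ is the best possible constant. The threshold always drops, but never below $\frac23J_{TH}$. If the payload may vary, an optimal rate distribution retains $C_0$ below the threshold exactly when airtime is independent of rate.
\end{abstract}

\keywords{Jamming, rate adaptation, rate hiding, game theory.}

\section{Introduction}\label{Sec:Intro}

Rate adaptation is an attractive target for a jammer. An adversary who can read or predict the rate of a packet can choose which packets to attack, and this leads to very efficient attacks on IEEE 802.11~\cite{NRST11}. The usual defenses are to randomize the rate~\cite{OS14} and to conceal it~\cite{VN15}.

Firouzbakht, Noubir and Salehi~\cite{FNS12} computed what a random, hidden rate achieves on a Gaussian link. Their jammer has peak power $J_{Max}$ and average power $J_{Ave}$, and draws one power level per packet. They found the value of this game, and a threshold $J_{TH}<J_{Max}$ beyond which the transmitter can do no better than its lowest rate. The analysis was later extended to general utilities~\cite{FNS14} and to non-zero-sum games~\cite{FNS16}, and combined with frequency hopping~\cite{HAK16}. Variation of the jamming power inside a packet is set aside in~\cite{FNS12,FNS14}, on the grounds that interleaving and good codes defeat bursts. Amariucai, Wei and Kannan~\cite{AW08,AWK08} do optimize the jamming power inside a frame, but for fading channels on which the rate and the frame length are fixed and known.

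If all packets have the same duration, nothing is lost by restricting the jammer to constant power. However, a link that carries, say, 1,500-byte packets fixes the \emph{payload}, so the duration depends on the rate. A jammer who sees that a packet is still on the air has learned something about its rate, however well the header and the modulation are concealed. It can postpone part of its spending until the fast packets have ended, and it can stop once the packet can no longer be destroyed. Interleaving prevents neither. To our knowledge, the effect of this leak on the game has not been determined.

We solve the resulting game in the model of Section~\ref{Sec:System}: fixed transmit power, one rate per packet from a continuum, no feedback within a packet, and a receiver that accumulates mutual information. Our contributions are the following.

\begin{itemize}
\item For fixed payloads, we express the value $C$ and the threshold $J^*_{TH}$ through an integral equation. The jammer needs only strategies that ramp the power up and quit at a random time (Theorem~\ref{The:Value}).

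\item These strategies improve on the jammer of~\cite{FNS12} on every link. We prove $\frac23J_{TH}\le J^*_{TH}<J_{TH}$ (Theorem~\ref{The:Threshold}), and that $C$ is strictly below the constant-power value $C_0$ for $0<J_{Ave}<J_{TH}$.

\item Our main result is the lower bound $C\ge(8/\pi^2)C_0$, for all parameters (Theorem~\ref{The:Main}). A closed-form attack shows that the constant cannot be increased (Theorem~\ref{The:Attack}). The worst-case cost of the leak is thus exactly a fraction $1-8/\pi^2\approx18.9\%$ of the throughput.

\item For variable payloads and $0<J_{Ave}<J_{TH}$, we find all transmitter strategies that still guarantee $C_0$. They use the rate distribution of~\cite{FNS12} with an airtime that is independent of the rate (Theorem~\ref{The:Variable}).
\end{itemize}

Two ideas are borrowed. Making an opponent indifferent among all quitting times is familiar from randomized ski rental~\cite{KMMO94}, and our treatment of repeated play is Blackwell's approachability argument~\cite{Blackwell56}.

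Sections~\ref{Sec:System} and~\ref{Sec:Game} define the system and the game. Section~\ref{Sec:Char} finds the value, and Section~\ref{Sec:Analysis} compares it with the constant-power value. Section~\ref{Sec:Variable} treats variable payloads, and Section~\ref{Sec:Concl} concludes.

\begin{table*}
\centering
\caption{Notation}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline\hline
$P_T,\ N,\ J_{Max},\ J_{Ave}$ & Transmit power, noise power, peak and average jamming power (all positive)\\
$R(J)$, $\tau(J)=1/R(J)$ & Capacity under jamming power $J$, and the airtime of a packet sent at that rate\\
$t_0=\tau(0),\ t_1=\tau(J_{Max})$ & Shortest and longest airtime\\
$\gamma(t)$ & Inverse of $\tau$, extended by $0$ on $[0,t_0]$\\
$\epsilon(J)=J\tau'(J)/\tau(J)$ & Elasticity of the airtime\\
\hline
$D,\ W,\ \ell$ & Delivery probability, mean jamming energy and mean airtime of a packet\\
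$C_0,\ J_{TH}$ & Value and threshold when the jamming power is constant in each packet\\
$C,\ J^*_{TH}$ & Value and threshold when it may vary\\
\hline
\end{tabular}
\end{table*}

\section{System Model}\label{Sec:System}

\subsection{Channel Model}

The link is an AWGN channel with noise power $N$ and transmit power $P_T$. Under Gaussian jamming of power $J$, its capacity in nats is
\begin{equation}
R(J)=\frac12\ln\Big(1+\frac{P_T}{N+J}\Big).
\end{equation}
The function $R$ is decreasing and strictly convex. As in~\cite{FNS12}, packets are long enough for capacity to apply to each of them.

Until Section~\ref{Sec:Variable}, all packets have the same payload, and we scale time so that this payload is $1$. Suppose a packet has airtime $T$, and the jamming power at time $t$ after its start is $j(t)$. The packet is delivered if
\begin{equation}\label{Eq:Rule}
\int_0^T R(j(t))\,dt\ge1,
\end{equation}
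and is lost otherwise. This is the standard accumulated mutual information rule (see, e.g.,~\cite{CT01,AWK08}). It describes a receiver that tracks the interference level and weights the symbols accordingly. For constant $j$ it is the rule of~\cite{FNS12}.

\subsection{Jammer Model}

The jammer is reactive. It senses the start and the end of each packet as they occur, and spends energy only in between. It learns nothing else about the current packet. Its power never exceeds $J_{Max}$, and its mean energy per unit of airtime is at most $J_{Ave}$.

\subsection{Transmitter Model}

For each packet the transmitter privately chooses a rate $R(J_T)$, where $J_T\in[0,J_{Max}]$. It receives no feedback during the packet. With $\tau=1/R$, the airtime is $T=\tau(J_T)$, and it lies between $t_0=\tau(0)$ and $t_1=\tau(J_{Max})$.

We write $\gamma$ for the inverse of $\tau$, with $\gamma=0$ on $[0,t_0]$. The following facts are proved in Appendix~\ref{App:Tau}.

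\begin{lem}\label{Lem:Tau}
The function $\tau$ is concave on $[0,\infty)$, and $\tau(J)\le(2N+2J+P_T)/P_T$. For $J>0$, the elasticity $\epsilon(J)=J\tau'(J)/\tau(J)$ lies in $(0,1)$ and is nondecreasing. For all $v,Y>0$,
\begin{equation}\label{Eq:PowerLaw}
\tau(v)\ge\tau(Y)\,(v/Y)^{\epsilon(Y)}.
\end{equation}
\end{lem}

\section{Game Model}\label{Sec:Game}

\subsection{The Strategy Sets}

A mixed strategy $x$ of the transmitter is a distribution of $T$ on $[t_0,t_1]$.

While a packet is on the air, the jammer knows only the elapsed time. A pure strategy of the jammer is therefore a measurable \emph{profile} $j:[0,\infty)\to[0,J_{Max}]$, which is cut off when the packet ends. A mixed strategy $y$ is a random profile, independent of $T$.

The \emph{release time} of a profile is the unique $S$ with $\int_0^SR(j)\,dt=1$. It lies in $[t_0,t_1]$, and a packet is delivered exactly when $T\ge S$.

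\subsection{The Payoff Function}

Let $D(x,y)$ be the delivery probability, and put
$$W(x,y)=\E\int_0^Tj(t)\,dt,\qquad \ell(x)=\E T.$$
The throughput is $D/\ell$ and the average jamming power is $W/\ell$. The value of the game is
\begin{equation}\label{Eq:Value}
C(J_{Ave})=\sup_x\ \inf_{y:\,W\le J_{Ave}\ell}\ \frac{D(x,y)}{\ell(x)}.
\end{equation}
Here the jammer responds to the distribution $x$. Corollary~\ref{Cor:Repeated} shows that in repeated play it does not need to know $x$.

The airtime $t_1$ always succeeds, so $C\ge R(J_{Max})$. The threshold $J^*_{TH}$ is the least $J_{Ave}$ for which equality holds.

\subsection{The Constant-Power Game}

Let $C_0$ be the value \eqref{Eq:Value} when only constant profiles are allowed. Clearly $C\le C_0$. If we describe $x$ by the fraction of time spent at each rate, the payoff becomes the mean of $R(J_T)\mathbf 1\{J\le J_T\}$. This is the continuous game of~\cite[Sec.~6]{FNS12}.

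For $0<B\le J_{Max}$ define
\begin{equation}\label{Eq:JB}
J_B=B-R(B)\int_0^B\tau(v)\,dv=\frac1{\tau(B)}\int_0^{\tau(B)}\gamma(t)\,dt .
\end{equation}
This increases continuously from $0$, and at $B=J_{Max}$ it equals the threshold $J_{TH}$ of~\cite[Sec.~6]{FNS12}. The next lemma is the continuous form of the results of~\cite{FNS12,FNS14}. We include the proof because we will reuse its strategies.

\begin{lem}\label{Lem:Base}
For $0<B\le J_{Max}$ and every $J_{Ave}$,
\begin{equation}\label{Eq:Base}
C_0(J_{Ave})\ge\frac{B-J_{Ave}}{\int_0^B\tau(v)\,dv}.
\end{equation}
For $J_{Ave}=J_B$, both sides equal $R(B)$. For $J_{Ave}\ge J_{TH}$, we have $C_0=R(J_{Max})$.
\end{lem}

\begin{proof}
Draw $J_T$ uniformly from $[0,B]$ for each packet. Constant power $J$ destroys the packet with probability at most $J/B$, which gives \eqref{Eq:Base}. At $J_{Ave}=J_B$ the right side is $R(B)$.

Conversely, let $b=\tau(B)$. Draw $s$ uniformly from $[0,b]$ and jam at constant power $\gamma(s)$. The mean power is $J_B$. The release time is at least $s$, so $D\le\ell/b$, and the throughput is at most $R(B)$. The last claim follows by taking $B=J_{Max}$.
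\end{proof}

\section{Game Characterization}\label{Sec:Char}

We put a price $\theta\ge0$ on jamming energy and solve the game with payoff $(D+\theta W)/\ell$. We then optimize over the price.

\subsection{Existence of Equalizing Strategies}

For measurable $G:[0,t_1]\to[0,1]$ and $s\in[0,t_1]$, let
\begin{equation}
w_G(s)=\inf_j\Big\{\int_0^sGj\,dt\ :\ \int_0^sR(j)\,dt\le1\Big\}.
\end{equation}
If $G$ is the survival function of $T$, this is the least mean energy that delays the release time to $s$ or later.

The function $w_G$ is nondecreasing. The constant profile $\gamma(s)$ is feasible, and the feasible set does not depend on $G$. Hence
\begin{align}
0\le w_G(s)&\le s\gamma(s),\label{Eq:wBound}\\
|w_G(s)-w_H(s)|&\le J_{Max}\int_0^s|G-H|\,dt.\label{Eq:wLip}
\end{align}
Consider the equation
\begin{equation}\label{Eq:Volterra}
G(s)=\big[1-\theta\,w_G(s)\big]^+,\qquad 0\le s\le t_1 .
\end{equation}
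By \eqref{Eq:wLip}, its right side is a contraction in the norm $\sup_se^{-2\theta J_{Max}s}|G(s)|$. It therefore has a unique solution $G_\theta$, which can be computed by iteration. This solution is nonincreasing and equals $1$ on $[0,t_0]$. Put
\begin{equation}
m(\theta)=\int_0^{t_1}G_\theta(s)\,ds\in[t_0,t_1].
\end{equation}

\begin{lem}\label{Lem:Saddle}
For each $\theta\ge0$ there are strategies $x_\theta,y_\theta$ such that $\ell(x_\theta)=m(\theta)$ and, for all $x$ and $y$,
\begin{align}
D(x_\theta,y)+\theta W(x_\theta,y)&\ge1,\label{Eq:SaddleX}\\
D(x,y_\theta)+\theta W(x,y_\theta)&\le\ell(x)/m(\theta).\label{Eq:SaddleY}
\end{align}
Every profile used by $y_\theta$ is nondecreasing up to some time and zero afterwards.
\end{lem}

\begin{proof}
Write $G=G_\theta$ and $m=m(\theta)$.

\emph{The transmitter.} Define $x_\theta$ by $\Pr[T\ge s]=G(s^-)$ for $0<s\le t_1$. Its mean is $m$. A profile with release time $S$ has $W\ge w_G(S)$ and $D\ge G(S)\ge1-\theta w_G(S)$. This proves \eqref{Eq:SaddleX}.

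\emph{The jammer's profiles.} Let $b=\sup\{s:G(s)>0\}$. For $t<b$ and $\nu>0$, let $h_\nu(t)$ be the unique minimizer of $G(t)J+\nu R(J)$ over $J\in[0,J_{Max}]$. It is a continuous nondecreasing function of $\nu/G(t)$. It equals $0$ when this ratio is small, and $J_{Max}$ when it is large. In particular it is nondecreasing in $t$.

For $s\le t_0$ put $j_s=0$. For $t_0<s<b$, the function $G$ is bounded away from $0$ on $[0,s]$. As $\nu$ grows, $\int_0^sR(h_\nu)\,dt$ therefore falls continuously from $s/t_0>1$ to $s/t_1<1$. Let $\nu(s)$ be the least $\nu$ at which it equals $1$. Put $j_s=h_{\nu(s)}$ on $[0,s)$, and $j_s=0$ afterwards. Since $\nu(s)$ is monotone, $j_s(t)$ is jointly measurable.

For $\nu=\nu(s)$ and any $j$ with $\int_0^sR(j)\le1$,
\begin{align*}
\int_0^sGj&\ge\int_0^s\big(Gj+\nu R(j)\big)-\nu\\
&\ge\int_0^s\big(Gj_s+\nu R(j_s)\big)-\nu=\int_0^sGj_s .
\end{align*}
So for every $s<b$, the profile $j_s$ attains $w_G(s)$ and has release time at least $s$.

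\emph{The jammer's distribution.} Consider on $[0,b]$ the equation
$$f(t)=[1-Q(t)]^+,\qquad Q(t)=\theta\int_t^bj_s(t)f(s)\,ds .$$
The contraction argument above, with time reversed, gives a solution with $0\le f\le1$.

We claim that $Q\le1$. For $t<r<s$ we have $j_s(t)\le j_s(r)$, and so
\begin{equation}\label{Eq:Q}
Q(t)\le Q(r)+\theta J_{Max}\int_t^rf(s)\,ds .
\end{equation}
Suppose $Q(t)>1$. The set of $r>t$ with $Q(r)\le1$ contains $b$. Let $r_0$ be its infimum. Then $f=0$ on $(t,r_0)$. Letting $r\to r_0$ within the set, \eqref{Eq:Q} gives $Q(t)\le1$, a contradiction.

Hence $f+Q=1$ on $[0,b]$. Multiply by $G$, integrate, and exchange the order of integration:
$$\int_0^bf(s)\big[G(s)+\theta w_G(s)\big]ds=m .$$
The bracket equals $1$ for $s<b$, so $f/m$ is a probability density. Let $y_\theta$ draw $s$ from this density and play $j_s$. Against airtime $T$,
$$D+\theta W\le\frac1m\int_0^{\min(T,b)}(f+Q)\,dt\le\frac Tm .$$
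Averaging over $T$ proves \eqref{Eq:SaddleY}.
\end{proof}

\subsection{The Value and the Threshold}

\begin{theorem}\label{The:Value}
For fixed payloads and every $J_{Ave}>0$,
\begin{equation}\label{Eq:C}
C(J_{Ave})=\sup_{\theta\ge0}\Big[\frac1{m(\theta)}-\theta J_{Ave}\Big].
\end{equation}
In particular $C$ is convex, and
\begin{equation}\label{Eq:Jstar}
J^*_{TH}=\sup_{\theta>0}\ \frac1\theta\Big(\frac1{m(\theta)}-\frac1{t_1}\Big).
\end{equation}
\end{theorem}

\begin{proof}
If $W\le J_{Ave}\ell$, then \eqref{Eq:SaddleX} shows that $x_\theta$ has throughput at least $1/m(\theta)-\theta J_{Ave}$.

Conversely, fix $x$. The pairs $(D/\ell,W/\ell)$ available to the jammer form a bounded convex set, and silence satisfies the power constraint strictly. By Lagrange duality there is $\theta\ge0$ with
\begin{equation}\label{Eq:Dual}
\inf_{y:\,W\le J_{Ave}\ell}\frac D\ell=\inf_y\frac{D+\theta W}{\ell}-\theta J_{Ave}.
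\end{equation}
By \eqref{Eq:SaddleY}, this is at most $1/m(\theta)-\theta J_{Ave}$. This proves \eqref{Eq:C}. Since $m(0)=t_1$, equation \eqref{Eq:Jstar} follows.
\end{proof}

\begin{cor}\label{Cor:Repeated}
There is a single adaptive jammer with the following property. Against any transmitter, even one that learns all past profiles, the expected excess of the throughput over $C(J_{Ave})$ in the first $n$ packets is $O(n^{-1/2})$. So is the expected excess of the average jamming power over $J_{Ave}$.
\end{cor}

\begin{proof}
Let $D_k$, $W_k$ and $T_k$ be the delivery indicator, jamming energy and airtime of packet $k$. The jammer can compute all three once the packet ends. Put
$$Z_n=\sum_{k\le n}\big(D_k-CT_k,\ W_k-J_{Ave}T_k\big),$$
and let $Z_n^+=(p,q)$ be its coordinatewise positive part. In packet $n+1$ the jammer plays $y_{q/p}$ if $p>0$, and is silent otherwise.

Let $\xi=Z_{n+1}-Z_n$. Given the past, $\langle Z_n^+,\xi\rangle$ has nonpositive mean. For $p>0$ this follows from \eqref{Eq:SaddleY} and \eqref{Eq:C}, and for $p=0$ it is immediate. Since $\|Z_{n+1}^+\|\le\|Z_n^++\xi\|$ and $\xi$ is bounded, $\E\|Z_n^+\|^2=O(n)$. Divide by the total airtime, which is at least $nt_0$.
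\end{proof}

In the other direction, a transmitter that draws from $x_\theta$ independently for each packet satisfies \eqref{Eq:SaddleX} given any past. So a jammer gains nothing further from memory across packets.

\section{Game Analysis}\label{Sec:Analysis}

We now compare $C$ with $C_0$. We begin by showing that every throughput forced by the jammer of~\cite{FNS12} can be forced with less power.

\begin{lem}\label{Lem:Strict}
For each $B\in(0,J_{Max}]$ there is $\eta\in(0,J_B)$ with $C(J_B-\eta)\le R(B)$.
\end{lem}

\begin{proof}
Take the jammer of Lemma~\ref{Lem:Base}, with $b=\tau(B)$, and let it fall silent at time $s$. We still have $D\le\ell/b$. Its mean power at time $t\le b$ is now $J_B-\Gamma(t)$, where $\Gamma(t)=b^{-1}\int_0^t\gamma$, and it is silent after $b$. Inserting this jammer in \eqref{Eq:SaddleX} and using $m(\theta)\le t_1$ gives
\begin{equation}\label{Eq:Quit}
\frac1{m(\theta)}\le\frac1b+\theta\Big(J_B-\frac1{t_1}\int_0^bG_\theta\Gamma\,dt\Big).
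\end{equation}
Let $\Theta=2/(t_0J_B)$ and
$$\eta=\min\Big\{\frac{J_B}2,\ \frac1{t_1}\int_0^b[1-\Theta t\gamma(t)]^+\,\Gamma(t)\,dt\Big\}.$$
The integrand is positive just to the right of $t_0$, so $\eta>0$.

For $\theta\le\Theta$, \eqref{Eq:wBound} gives $G_\theta(t)\ge[1-\Theta t\gamma(t)]^+$. Then \eqref{Eq:Quit} gives $1/m(\theta)-\theta(J_B-\eta)\le1/b$. For $\theta>\Theta$ the left side is at most $1/t_0-\theta J_B/2<0$. Now apply \eqref{Eq:C}.
\end{proof}

\subsection{Powerful Jammer}

\begin{theorem}\label{The:Threshold}
For fixed payloads and all $P_T,N,J_{Max}>0$, with $\epsilon=\epsilon(J_{Max})$,
$$\frac23J_{TH}\le\frac{1+\epsilon}{1+2\epsilon}\,J_{TH}\le J^*_{TH}<J_{TH}.$$
\end{theorem}

\begin{proof}
The first inequality holds because $\epsilon<1$. The last is Lemma~\ref{Lem:Strict} with $B=J_{Max}$.

For the middle one, let $\theta\to0$. By \eqref{Eq:wBound}, $G_\theta\to1$ uniformly. For $G\equiv1$, Jensen's inequality gives $w_G(s)=s\gamma(s)$. By \eqref{Eq:wLip} and \eqref{Eq:Volterra},
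$$m(\theta)=t_1-\theta\int_0^{t_1}s\gamma(s)\,ds+o(\theta).$$
So \eqref{Eq:Jstar} gives $J^*_{TH}\ge t_1^{-2}\int_0^{t_1}s\gamma(s)\,ds$.

Let $p=1/\epsilon$. On $(t_0,t_1]$ we have $s\gamma'(s)/\gamma(s)=1/\epsilon(\gamma(s))\ge p$. Hence $\gamma(s)/s^p$ is nondecreasing on $(0,t_1]$. Chebyshev's integral inequality for the measure $s^p\,ds$ gives
$$\int_0^{t_1}s\gamma(s)\,ds\ge\frac{p+1}{p+2}\,t_1\int_0^{t_1}\gamma(s)\,ds .$$
By \eqref{Eq:JB}, the last integral is $t_1J_{TH}$.
\end{proof}

Direct differentiation shows that $\epsilon(J)\le1/(2R(J))$. The ratio of the two thresholds therefore tends to $1$ as the lowest rate $R(J_{Max})$ grows.

\subsection{Weak Jammer}

Below the threshold the loss in throughput can be bounded sharply. We first give the attack. It needs no knowledge of $N$ or of the transmitter's strategy.

\begin{theorem}\label{The:Attack}
Let $\delta=J_{Ave}/J_{Max}<1$. One jamming strategy meets both power constraints against every fixed-payload transmitter, and holds the throughput to at most
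$$\frac{2P_T}{\pi^2(1-\delta)J_{Ave}}.$$
Consequently, for $\delta\le1/2$,
\begin{equation}\label{Eq:Ratio}
\frac{C(J_{Ave})}{C_0(J_{Ave})}\le\frac8{\pi^2}\cdot\frac{1+(N+P_T/2)/J_{Ave}}{1-J_{Ave}/J_{Max}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $b=\pi^2J_{Ave}/(2P_T)$ and $\omega=\pi/(2b)$. Draw $U$ uniformly from $[0,b]$ and set $s=\min\{U,(1-\delta)b\}$. Play
\begin{equation}\label{Eq:Secant}
j(t)=\frac\pi2\,J_{Ave}\,\frac{\sin\omega s}{\cos\omega t}\quad\text{for }t<s,
\end{equation}
and be silent afterwards.

The power is at most $\frac\pi2J_{Ave}\cot(\pi\delta/2)\le J_{Ave}/\delta=J_{Max}$. Since $s\le U$, the mean power at any time $t<b$ is at most
$$\frac{\pi J_{Ave}}{2b\cos\omega t}\int_t^b\sin\omega v\,dv=J_{Ave}.$$
So the average constraint holds for every airtime.

Next, $R(J)\le P_T/(2J)$ gives
$$\int_0^sR(j)\,dt\le\frac{P_T}{\pi J_{Ave}\sin\omega s}\int_0^s\cos\omega t\,dt=1 .$$
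The release time is thus at least $s$. A packet of airtime $T$ is delivered with probability at most $\Pr[s\le T]\le T/((1-\delta)b)$. This proves the first claim.

For the second, take $B=2J_{Ave}$ in \eqref{Eq:Base} and use the linear bound on $\tau$ in Lemma~\ref{Lem:Tau}. This gives
$$C_0(J_{Ave})\ge\frac{P_T}{4(J_{Ave}+N+P_T/2)},$$
and \eqref{Eq:Ratio} follows.
\end{proof}

The right side of \eqref{Eq:Ratio} tends to $8/\pi^2$ in the regime $N+P_T\ll J_{Ave}\ll J_{Max}$. Our main theorem states that no jammer does better, on any link.

\begin{theorem}\label{The:Main}
For fixed payloads and all positive $P_T$, $N$, $J_{Max}$ and $J_{Ave}$,
\begin{equation}\label{Eq:Main}
C(J_{Ave})\ge\frac8{\pi^2}\,C_0(J_{Ave}),
\end{equation}
and the constant is best possible. In terms of power,
\begin{equation}\label{Eq:MainPower}
C(J_{Ave})\ge C_0\Big(\frac{e\pi^2}{16}J_{Ave}\Big).
\end{equation}
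If $J_{Ave}<J_{TH}$, then $C(J_{Ave})<C_0(J_{Ave})$.
\end{theorem}

The proof rests on a transmitter strategy designed for a tangent line of $\tau$. Throughout, $c=\pi^2/16$.

\begin{lem}\label{Lem:Tangent}
For every $Y>0$,
$$C(J_{Ave})\ge\Big(1-\frac{cJ_{Ave}}Y\Big)R(Y).$$
\end{lem}

\begin{proof}
Let $\beta=\tau'(Y)$ and $\alpha=\tau(Y)-\beta Y$. By concavity, $\tau(J)\le\alpha+\beta J$ for all $J\ge0$. In particular $\alpha\ge t_0$. Put $\sigma=\beta Y/c$ and $a=\alpha/\sigma$, so that $\tau(Y)=\sigma(a+c)$.

\emph{The strategy.} Let $u$ solve
\begin{equation}\label{Eq:ODE}
u'(\varphi)=\frac{(a+c)\sin2\varphi}{2u+a(2-\cos\varphi)},\qquad u(0)=0 .
\end{equation}
For $u\ge0$ the denominator is at least $a>0$. So the solution exists and increases on $[0,\pi/2]$. Define
$$A(\varphi)=\int_0^\varphi u'(v)\cos v\,dv,\qquad X(\varphi)=\int_0^\varphi\frac{u'(v)}{\cos v}\,dv .$$
The second integrand is bounded, so $X$ is continuous and strictly increasing on $[0,\pi/2]$. Integrating \eqref{Eq:ODE} gives
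\begin{equation}\label{Eq:Identity}
u^2+a(2u-A)=(a+c)\sin^2\varphi .
\end{equation}
In Appendix~\ref{App:Mean} we deduce that
\begin{equation}\label{Eq:Mean}
A(\pi/2)\le c .
\end{equation}

Draw $\Phi\in[0,\pi/2]$ with $\Pr[\Phi>\varphi]=\cos^2\varphi$. Let $T'=\alpha+\sigma X(\Phi)$, and use the airtime $T=\min\{T',t_1\}$. Let $G$ be the survival function of $T'$. At $s=\alpha+\sigma X(\varphi)$ we have $G(s)=\cos^2\varphi$ and
\begin{equation}\label{Eq:Ints}
\int_0^s\!\sqrt G\,dt=\sigma(a+u),\qquad\int_0^s\!G\,dt=\sigma(a+A).
\end{equation}
By \eqref{Eq:Mean}, $\ell\le\E T'\le\sigma(a+c)=\tau(Y)$.

\emph{The cost of destroying packets.} We claim that every profile $j$ satisfies
\begin{equation}\label{Eq:Price}
1-D\le\frac{c\,W}{Y\tau(Y)} .
\end{equation}
Let $S$ be its release time. Since $S\le t_1$, the packet is lost exactly when $T'<S$. If $S\le\alpha$, then $D=1$ and the claim holds.

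Otherwise let $s=\min\{S,\alpha+\sigma X(\pi/2)\}$, and write $s=\alpha+\sigma X(\varphi)$. Then $1-D=\sin^2\varphi$, and
$$\int_0^s\frac{dt}{\alpha+\beta j}\le\int_0^sR(j)\,dt\le1 .$$
The Cauchy--Schwarz inequality now gives
$$\int_0^sG\,(\alpha+\beta j)\,dt\ge\Big(\int_0^s\sqrt G\,dt\Big)^2 .$$
Also $W\ge\int_0^sGj\,dt$, because $s\le t_1$. By \eqref{Eq:Ints} and \eqref{Eq:Identity},
\begin{align*}
\beta W&\ge\sigma^2\big[(a+u)^2-a(a+A)\big]\\
&=\sigma^2(a+c)\sin^2\varphi=\frac{\beta Y}c\,\tau(Y)\,(1-D).
\end{align*}
This is \eqref{Eq:Price}. It extends to mixed strategies by averaging. If $W\le J_{Ave}\ell$, then
$$\frac D\ell\ge\frac1\ell-\frac{cJ_{Ave}}{Y\tau(Y)}\ge\Big(1-\frac{cJ_{Ave}}Y\Big)R(Y),$$
as required.
\end{proof}

\begin{proof}[of Theorem~\ref{The:Main}]
By Lemma~\ref{Lem:Tau}, the function $Y\epsilon(Y)/(1+\epsilon(Y))$ increases continuously from $0$ to $\infty$. Choose $Y$ at which it equals $cJ_{Ave}$, and write $\epsilon=\epsilon(Y)$. Lemma~\ref{Lem:Tangent} gives
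\begin{equation}\label{Eq:Low}
C(J_{Ave})\ge\frac{R(Y)}{1+\epsilon}.
\end{equation}
Next let $0<J<J_{TH}$. By Lemma~\ref{Lem:Base}, $C_0(J)=(B-J)/\int_0^B\tau$ for some $B$. By \eqref{Eq:PowerLaw},
\begin{align}
C_0(J)&\le R(Y)\,(1+\epsilon)Y^\epsilon\max_{B>0}\frac{B-J}{B^{1+\epsilon}}\nonumber\\
&=R(Y)\Big(\frac{cJ_{Ave}}J\Big)^{\epsilon},\label{Eq:Up}
\end{align}
where the maximum is attained at $B=J(1+\epsilon)/\epsilon$.

If $J_{Ave}\ge J_{TH}$, then $C=C_0=R(J_{Max})$ and \eqref{Eq:Main} holds. Otherwise, \eqref{Eq:Low} and \eqref{Eq:Up} with $J=J_{Ave}$ give
$$C_0/C\le(1+\epsilon)\,c^\epsilon .$$
On $[0,1]$ the logarithmic derivative of the right side is at least $\frac12-\ln(16/\pi^2)$. This is positive, since $\ln(16/\pi^2)=0.483\ldots$. Hence $C_0/C\le2c=\pi^2/8$, which is \eqref{Eq:Main}. Theorem~\ref{The:Attack} shows that the constant is best possible.

For \eqref{Eq:MainPower}, put $J=ecJ_{Ave}$. If $J\ge J_{TH}$, then $C_0(J)=R(J_{Max})\le C(J_{Ave})$. Otherwise use \eqref{Eq:Low}, \eqref{Eq:Up} and $e^{-\epsilon}\le1/(1+\epsilon)$.

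Finally, let $J_{Ave}=J_B$ with $B<J_{Max}$. We have $C(J_B-\eta)\le R(B)$ by Lemma~\ref{Lem:Strict}, and $C(J_{TH})=R(J_{Max})<R(B)$. Since $C$ is convex, $C(J_B)<R(B)=C_0(J_B)$.
\end{proof}

By \eqref{Eq:MainPower}, time variation is never worth more than $2.25$~dB of average jamming power. By Theorem~\ref{The:Threshold}, it lowers the threshold by less than $1.77$~dB.

A fine but finite set of rates performs almost as well as the continuum. Suppose the set contains $R(0)$ and $R(J_{Max})$, and consecutive rates differ by a factor of at most $\rho$. Round each airtime of $x_\theta$ up to an available one. This preserves \eqref{Eq:SaddleX} and multiplies $\ell$ by at most $\rho$. By \eqref{Eq:C}, the value with this set of rates is at least $C(\rho J_{Ave})/\rho$.

\section{Variable-Payload Case}\label{Sec:Variable}

We now let the transmitter choose $J_T\in[0,J_{Max}]$ and $T>0$ separately, so that the payload is $TR(J_T)$. We describe a strategy by the joint distribution of $(J_T,T)$ for the packet that is on the air at a typical instant. In this section, expectations and independence refer to that time-weighted distribution.

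For a profile $j$, define its effective power $\bar J(T)$ by
$$R(\bar J(T))=\frac1T\int_0^TR(j)\,dt .$$
A packet is delivered exactly when $J_T\ge\bar J(T)$. The throughput and the average jamming power are
$$\E\big[R(J_T)\mathbf 1\{J_T\ge\bar J(T)\}\big]\quad\text{and}\quad\E\Big[\frac1T\int_0^Tj\,dt\Big].$$
The jammer of Lemma~\ref{Lem:Base} still holds the throughput to $C_0$.

\begin{theorem}\label{The:Variable}
Let $0<J_{Ave}<J_{TH}$, and write $J_{Ave}=J_B$. A strategy guarantees $C_0(J_{Ave})$ against all time-varying jammers if and only if both of the following hold.
\begin{enumerate}
\item $J_T$ has density proportional to $1/R$ on $[0,B]$.
\item $T$ is independent of $J_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume both conditions. Given $T$ and $j$, the throughput is $(B-\bar J(T))^+/\int_0^B\tau$. By Jensen's inequality, $\bar J(T)\le T^{-1}\int_0^Tj$. Averaging gives at least $(B-J_B)/\int_0^B\tau=R(B)$.

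Conversely, assume the strategy guarantees $R(B)$. As in \eqref{Eq:Dual}, there is $\theta\ge0$ such that every profile satisfies
\begin{equation}\label{Eq:Lag}
\text{throughput}+\theta\cdot\text{power}\ge\lambda,
\end{equation}
where $\lambda=R(B)+\theta J_B$.

\emph{The rate distribution.} For constant power $v$, the left side of \eqref{Eq:Lag} is $F(v)+\theta v$, where $F(v)=\E[R(J_T)\mathbf 1\{J_T\ge v\}]$. The power of the jammer in Lemma~\ref{Lem:Base} has distribution function $\min\{1,\tau(v)/\tau(B)\}$. It has an atom at $0$ and a positive density on $(0,B)$. Under this distribution, the mean of $F(v)+\theta v$ is
$$\E\min\{R(J_T),R(B)\}+\theta J_B\le\lambda .$$
By \eqref{Eq:Lag}, equality must hold. Hence $J_T\le B$ almost surely, and $F(v)=\lambda-\theta v$ at $v=0$ and almost everywhere on $(0,B)$. Since $F$ is monotone, this holds on all of $[0,B)$.

For $B<v\le J_{Max}$, \eqref{Eq:Lag} reads $\theta v\ge\lambda$. So $\lambda\le\theta B$, and $F\ge0$ forces $\lambda=\theta B$. Thus $F(v)=\theta(B-v)$ on $[0,B]$. This says that $J_T$ has density $\theta/R$ on $[0,B]$.

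\emph{Independence.} Fix $s>0$ and put $k=\min\{1,s/T\}$. Let $\chi\ge0$ be smooth with compact support in $(0,B)$. For $v$ in that support and small $z$ of either sign, consider the profile $v+z\mathbf 1_{[0,s]}$. Its power is $v+z\E k$. Its effective power is $\bar J=v+zk+O(z^2)$, uniformly in $v$ and $T$. Since \eqref{Eq:Lag} is an equality at $z=0$,
$$\E\big[R(J_T)\big(\mathbf 1\{J_T\ge\bar J\}-\mathbf 1\{J_T\ge v\}\big)\big]+\theta z\E k\ge0 .$$
Multiply by $\chi(v)$ and integrate over $v$. The difference of indicators integrates to $-zk\chi(J_T)+O(z^2)$. Also $\theta\int\chi=\E[R(J_T)\chi(J_T)]$. Therefore
$$z\,\E\big[R(J_T)\chi(J_T)(\E k-k)\big]+O(z^2)\ge0 .$$
As $z$ has either sign, the expectation vanishes. As $\chi$ is arbitrary, $\E[k\mid J_T]=\E k$ almost surely.

This holds simultaneously for all rational $s$, and by continuity for all $s>0$. The function $s\mapsto\E\min\{1,s/T\}$ determines the law of $T$, since its right derivative is $\E[T^{-1}\mathbf 1\{T>s\}]$. So the conditional law of $T$ given $J_T$ is its unconditional law.
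\end{proof}

Theorem~\ref{The:Variable} justifies the constant-power assumption of~\cite{FNS12,FNS14} for packets of equal duration. It also shows that a transmitter can attain $C_0$ only if its payloads range over a factor of at least $R(0)/R(B)$.

\section{Conclusions}\label{Sec:Concl}

When payloads are fixed, the duration of a packet leaks its rate, and a jammer can use the leak while the packet is still on the air. In our model this strictly lowers the threshold of~\cite{FNS12}, and the game value at every positive average power below it. The damage is limited: a suitable transmitter keeps at least $8/\pi^2$ of the constant-power value, and the ramp \eqref{Eq:Secant} shows that no larger fraction can be promised. Making airtime independent of rate removes the loss.

We do not claim that the constants $2/3$ and $e\pi^2/16$ in our two bounds on power are optimal. Our lower bounds also rely on a receiver that attains \eqref{Eq:Rule}. A receiver that ignores the variation of the interference within a packet may lose more.

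\appendix

\section{Properties of the Airtime}\label{App:Tau}

We prove Lemma~\ref{Lem:Tau}. The classical integral formula for the logarithmic mean gives
$$\tau(J)=\frac2{P_T}\int_0^1(N+J)^{r}\,(N+J+P_T)^{1-r}\,dr .$$
Each integrand is a weighted geometric mean of two affine functions of $J$, so $\tau$ is concave. Replacing the geometric mean by the arithmetic mean gives the linear bound.

Clearly $\tau'>0$. Concavity gives $\tau(J)-J\tau'(J)\ge\tau(0)>0$. So $0<\epsilon(J)<1$ for $J>0$.

For $K>0$, the function $z\mapsto\ln(K+e^z)$ is convex. Each integrand is therefore log-convex in $z=\ln J$, and by H\"older's inequality so is the integral. Thus $\ln\tau(e^z)$ is convex. Its derivative is $\epsilon(e^z)$, which is therefore nondecreasing. Inequality \eqref{Eq:PowerLaw} says that this convex function lies above its tangent at $z=\ln Y$.

\section{Bound on the Mean Airtime}\label{App:Mean}

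We prove \eqref{Eq:Mean}. First we show that
\begin{equation}\label{Eq:Trig}
\psi\,(2-\sin\psi)\ge\frac4\pi\sin\psi,\qquad0\le\psi\le\frac\pi2 .
\end{equation}
The series $\psi/\sin\psi=1+\psi^2/6+7\psi^4/360+\cdots$ converges for $|\psi|<\pi$ and has nonnegative coefficients. So for $\psi>0$,
$$\frac{2\psi}{\sin\psi}-\psi\ge2-\psi+\frac{\psi^2}3+\frac{7\psi^4}{180}.$$
For $\psi\le1$ the right side is at least $4/3$. For $\psi\ge1$ it is at least $5/4+7/180>1.28$. Both exceed $4/\pi=1.273\ldots$, which proves \eqref{Eq:Trig}.

Let $\mu=A(\pi/2)$. All integrals below are over $[0,\pi/2]$. Integration by parts gives $\mu=\int u\sin\varphi\,d\varphi$. Since $\int\sin^2\varphi\,d\varphi=\pi/4$, the Cauchy--Schwarz inequality gives
$$\int u^2\,d\varphi\ge\frac4\pi\mu^2 .$$
Next, integrate by parts and apply \eqref{Eq:Trig} with $\psi=\pi/2-\varphi$. Since $u'\ge0$,
\begin{align*}
\int(2u-A)\,d\varphi&=\int\Big(\frac\pi2-\varphi\Big)(2-\cos\varphi)\,u'\,d\varphi\\
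&\ge\frac4\pi\int u'\cos\varphi\,d\varphi=\frac4\pi\mu .
\end{align*}
Integrating \eqref{Eq:Identity} therefore gives
$$\frac\pi4(a+c)\ge\frac4\pi\,\mu(a+\mu).$$
As $c=\pi^2/16$, this says $c(a+c)\ge\mu(a+\mu)$. Hence $\mu\le c$.

\end{document}
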